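# LQ Control with the Least Feedback Gain: Singular Deterministic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a stabilizable infinite-horizon linear-quadratic (LQ) problem with non-negative cost matrices, we ask for the least norm $g(\delta)$ of a stabilizing static state feedback gain that is $\delta$-optimal on the unit ball of initial states. If the solution of the associated semidefinite program (SDP) satisfies the generalized Riccati equation, $g$ is bounded. Otherwise $g(\delta)$ has order $\delta^{-\gamma}$ for a rational $\gamma\in[1,d]$, where $d$ is the largest order of a zero at infinity. In the absence of zeros on the imaginary axis, the usual $\epsilon$-regularization uses a gain of order $\delta^{-d}$. This can be wasteful, because states and controls that do not affect the cost can serve as amplifiers. We give a counting condition that is necessary and sufficient for $\gamma=d$, and show that $\gamma\le d-1/d$ when it fails. We also find $\gamma$ exactly for several classes, including all problems with at most three controls. For left-invertible problems, the trade-off between $\gamma$ and the order of a dynamic compensator follows the D'Hondt apportionment rule. A formula for $\gamma$ in full generality remains open.

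**Key words:** singular LQ control, high-gain feedback, semidefinite programming, regularization, zeros at infinity.

**AMS subject classification:** 49N10, 93B52, 93B10, 90C22.

## 1 Introduction

The subject of this paper is the linear-quadratic problem

$$\text{(LQ)}\qquad \min\ J(x_0,u(\cdot)):=\int_0^\infty [x^TQx+u^TRu]\,dt\qquad\text{s.t.}\quad \dot x=Ax+Bu,\quad x(0)=x_0\in\mathbb R^n,$$

where $u(t)\in\mathbb R^m$ and the control must be stabilizing. We assume throughout that $Q\succeq0$, $R\succeq0$, and that $(A,B)$ is stabilizable.

Yao, Zhang and Zhou [13] treat (LQ) by semidefinite programming. The infimum is $x_0^TP^*x_0$, where $P^*$ solves an SDP. When the infimum is not attained, they approach it with the optimal feedback of the problem with weights $Q+\epsilon I$ and $R+\epsilon I$. In their example the gain of this feedback diverges as $\epsilon\downarrow0$. We ask how much of such divergence is necessary.

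For a stabilizing feedback $u=Kx$, define the *excess cost* and the *least gain* by

$$e(K):=\max_{\|x_0\|\le1}\big[J(x_0,Kx(\cdot))-x_0^TP^*x_0\big],\qquad g(\delta):=\inf\{\|K\|:\ K\text{ stabilizing},\ e(K)\le\delta\}.$$

Two examples show what is involved.

**Example 1.1** Minimize $\int_0^\infty x_1^2\,dt$ subject to $\dot x_1=x_2$, $\dot x_2=u_1$. The infimum is zero. A double pole at $-b$ gives a cost of order $1/b$ with a gain of order $b^2$. We shall see that $g(\delta)$ has order $\delta^{-2}$, and that regularization achieves this order.

**Example 1.2** Append to Example 1.1 the equation $\dot x_3=u_2$, without changing the cost. The regularized problem splits into two independent parts, so its gain still has order $\delta^{-2}$. However, the feedback

$$u_1=b^{3/2}x_3,\qquad u_2=-b^{3/2}x_1-3b^{1/2}x_2-3b\,x_3$$

gives $(\frac{d}{dt}+b)^3x_1=0$ and a cost of order $1/b$. A gain of order $\delta^{-3/2}$ therefore suffices, and this order turns out to be the least.

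The asymptotics of regularized problems are the subject of cheap control theory [5, 11]. The closest earlier work on all near-optimal controls is that of Guerra and Sarychev [6]. They show that for generic boundary data the least $L^2$ norm of a $\delta$-optimal open-loop control grows with exponent $d-\frac12$, where $d$ is the order of singularity. More recently, Quan and Wang [10] found the least overshoot, over all constant feedbacks, at a large prescribed decay rate. Both quantities are governed by the longest chain of integrators. Example 1.2 shows that the least gain is not.

Two ideas in our constructions have precedents. Lengthening the chains of a system by means of spare controls is classical in decoupling theory; see Loiseau [8]. Astolfi and Marconi [2] lower the power of the gain in a high-gain observer by adding states, and Lemma 3.7 is a feedback analogue of that idea. To our knowledge, the lower bounds below, the criterion and exact exponents that they yield, and the sharing construction of Lemma 3.8 are new.

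In §2 we use the SDP solution to reduce the question to chains of integrators. In §3 we prove the criterion and the formulas for the exponent. In §4 we decide when regularization uses the least order of gain, and treat dynamic compensators. Examples are given in §5.

We use the following conventions.

(i) $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_2$ is the norm of $L^2(0,\infty)$.

(ii) $f\lesssim h$ means $f\le Ch$ for all small $\delta$ or $\epsilon$, or all large $b$, with $C$ depending only on the data of the problem. We write $f\asymp h$ if also $h\lesssim f$.

(iii) A hat denotes the Laplace transform, and $\partial=d/dt$. By the Cauchy–Schwarz inequality,

$$\|\hat f(s)\|\le\|f\|_2/\sqrt{2\,\mathrm{Re}\,s}\qquad(\mathrm{Re}\,s>0).\tag{1}$$

(iv) A semialgebraic function on an interval $(0,\delta_0)$ has a convergent Puiseux expansion near $0$; see [3].

## 2 The SDP Solution and a Normal Form

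As in [13], let $R^+$ be the pseudo-inverse of $R$, and put

$$\mathcal L(P):=\begin{bmatrix}R&B^TP\\PB&Q+A^TP+PA\end{bmatrix},\qquad F(P):=A^TP+PA+Q-PBR^+B^TP .$$

The SDP maximizes $\operatorname{tr}P$ subject to $\mathcal L(P)\succeq0$, and $F(P)=0$ is the generalized Riccati equation. Let $P_\epsilon$ be the stabilizing Riccati solution for the weights $Q+\epsilon I$ and $R+\epsilon I$. The corresponding optimal gain is

$$K_\epsilon:=-(R+\epsilon I)^{-1}B^TP_\epsilon .$$

By [13, Proposition 2.4] and its proof, the SDP has a unique solution $P^*$, and $P_\epsilon\to P^*$ as $\epsilon\downarrow0$.

Factor $\mathcal L(P^*)=[D,\ C]^T[D,\ C]$ with $[D,\ C]$ of full row rank, and put $w:=Cx+Du$. Integrating the derivative of $x^TP^*x$ gives, for every stabilizing feedback,

$$J(x_0,u(\cdot))=x_0^TP^*x_0+\|w\|_2^2 .$$

So $e(K)$ is the largest value of $\|w\|_2^2$ over $\|x_0\|\le1$. Moreover $e(K_\epsilon)\le\|P_\epsilon-P^*\|\to0$, so $g(\delta)$ is finite for every $\delta>0$.

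**Lemma 2.1** After invertible changes of the state, control and output coordinates, and a fixed preliminary feedback, the system with output $w$ reads

$$\dot x_c=A_cx_c+B_cu_c+H_cw,\qquad \dot x_f=A_fx_f+H_fw,\qquad w=(u_0,\ C_cx_c).\tag{2}$$

Controls other than $u_0$ and $u_c$ have no effect, and $A_f$ has no eigenvalue with positive real part. The triple $(A_c,B_c,C_c)$ is the *model*

$$y_i^{(d_i)}=u_i\quad(1\le i\le a),\qquad z_j^{(r_j)}=v_j\quad(1\le j\le p),\qquad C_cx_c=y,\tag{3}$$

with $d_1\ge\dots\ge d_a\ge1$ and $r_j\ge1$. Its state consists of the derivatives of order less than $d_i$ of each $y_i$, and less than $r_j$ of each $z_j$. Finally, $a=\operatorname{rank}F(P^*)$.

**Proof.** Suppose $\mathrm{Re}\,s>0$, $\xi^*(sI-A)=\eta^*C$ and $\xi^*B=-\eta^*D$. Then $\xi^*x_0=\eta^*\hat w(s)$ for every stabilizing feedback. Since $\|w\|_2$ can be made arbitrarily small, $\xi=0$, and hence $\eta=0$. Thus the pencil $\begin{bmatrix}A-sI&B\\C&D\end{bmatrix}$ has full row rank for $\mathrm{Re}\,s>0$.

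For a pencil of full normal row rank, the canonical form of Morse [9] and Thorp [12] is exactly (2)–(3), with the output injection terms $H_cw$, $H_fw$ retained. The eigenvalues of $A_f$ are the points where the pencil loses rank.

The dimension of $w$ is $\operatorname{rank}D+a=\operatorname{rank}R+a$. It also equals $\operatorname{rank}\mathcal L(P^*)$, which is $\operatorname{rank}R+\operatorname{rank}F(P^*)$ by Schur decomposition. $\square$

We call the $y_i$ *output chains* and the $z_j$ *free chains*. The $d_i$ are the orders of the zeros at infinity, and the eigenvalues of $A_f$ are the *finite zeros*. A left-invertible system has $p=0$. The transformation in Lemma 2.1 preserves stability, and changes $e(K)$ and $1+\|K\|$ by bounded factors only.

The next lemma lets us ignore marginally stable modes that do not appear in the output.

**Lemma 2.2** Suppose $A+BK$ has no eigenvalue with positive real part, $(C+DK)e^{(A+BK)t}$ decays exponentially, and $\|w\|_2^2\le\delta\|x_0\|^2$ under $u=Kx$. Then there are stabilizing gains $K'$ arbitrarily close to $K$ with $e(K')\le2\delta$.

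**Proof.** Let $X_\eta$ be the stabilizing Riccati solution for $(A+BK,B)$ with weights $\eta I$ and $I$. Under the spectral assumption, $X_\eta\to0$ as $\eta\downarrow0$ [7]. Put $K'=K-B^TX_\eta$. The added control $v=-B^TX_\eta x$ satisfies $\|v\|_2^2\le x_0^TX_\eta x_0$. It enters $w$ through $D$ and an exponentially decaying convolution kernel, neither of which depends on $\eta$. So its effect on $\|w\|_2$ tends to zero. $\square$

Let $g_c$ be the least gain for the model (3) with cost $\|y\|_2^2$.

**Proposition 2.3** If $F(P^*)=0$, then $g(\delta)$ is bounded as $\delta\downarrow0$. Otherwise $g(\delta)\asymp g_c(\delta)\asymp\delta^{-\gamma}$ for a rational $\gamma\ge1$. In particular, $\gamma$ depends only on the lists $(d_i)$ and $(r_j)$.

**Proof.** If $a=0$, then $g_c$ is constant. If $a\ge1$, start the model with $y_1=1$ and all other states zero. Then $y_1\ge\frac12$ for a time $1/(3+3\|K\|)$, so $g_c(\delta)\gtrsim1/\delta$. The function $g_c$ is semialgebraic, so $g_c(\delta)\asymp\delta^{-\gamma}$ with a rational $\gamma\ge1$.

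It remains to compare $g$ with $g_c$. We use the fact that the shifted triples $(A_c\pm I,B_c,C_c)$ are equivalent to the model under a change of state coordinates and a feedback. Indeed, one takes the first variable of each chain and its derivatives as new coordinates.

First let $K_c$ stabilize $(A_c+I,B_c,C_c)$ with excess cost at most $\delta$. Put $\Phi(s)=C_c(sI-A_c-B_cK_c)^{-1}$. By (1), $\|\Phi(s)\|\le\sqrt{\delta/2}$ for $\mathrm{Re}\,s\ge0$. Apply $u_c=K_cx_c$ to (2), with the other controls zero. Then $H_cw=H'y$ for a fixed matrix $H'$, and $\|\Phi H'\|\le\frac12$ on $\mathrm{Re}\,s\ge0$ for small $\delta$. Hence the $x_c$ subsystem is stable and $\hat y=(I-\Phi H')^{-1}\Phi\,x_c(0)$. This gives $\|w\|_2^2\le4\delta\|x_0\|^2$. The remaining modes are those of $A_f$ and do not appear in $w$, so Lemma 2.2 yields a stabilizing gain with excess cost at most $8\delta$.

Conversely, let $K$ stabilize (2) with $e(K)\le\delta$. Write $\hat x=X(s)x_0$ and $\hat w=W(s)x_0$, and let $H$ be the stack of $H_c$ and $H_f$. Let $\bar A$ be the closed-loop matrix with the terms $H_cw$ and $H_fw$ deleted. Then

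$$(sI-\bar A)X(s)=I+HW(s).$$

By (1), $\|HW(s)\|\le\frac12$ for $\mathrm{Re}\,s\ge1$ and small $\delta$. So $\bar A$ has no eigenvalue in that half plane. Now $\bar A$ is block upper triangular with leading block $A_c+B_cK_c$, where $K_c$ is a submatrix of $K$. Also $C_c(sI-A_c-B_cK_c)^{-1}$ is a submatrix of $W(I+HW)^{-1}$. By Parseval's identity on the line $\mathrm{Re}\,s=1$, the gain $K_c$ stabilizes $(A_c-I,B_c,C_c)$ with excess cost $O(\delta)$. $\square$

## 3 Main Results

Assume from now on that $F(P^*)\ne0$. We use the following notation:

- $d:=d_1$, and $\mu$ is the number of output chains of order $d$;
- $r:=r_1+\dots+r_p$;
- $q_1\ge q_2\ge\cdots$ are the quotients $(d_i-1)/l$, for $1\le i\le a$ and $l=1,2,\dots$, listed with multiplicity.

Regulating each output chain separately shows that $\gamma\le d$. Our first theorem says exactly when one can do better.

**Theorem 3.1** The following three statements are equivalent:

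**(A)** $\gamma=d$.

**(B)** $\displaystyle\mu>\sum_{j=1}^p\min\{r_j,\ d-1\}$.

**(C)** $\gamma>d-1/d$.

The second theorem says by how much.

**Theorem 3.2** We always have $1+q_{r+1}\le\gamma\le1+q_{p+1}$. In addition:

(i) If every $r_j=1$, in particular if $p=0$, then $\gamma=1+q_{p+1}$.

(ii) If $a=1$, then $\gamma=(d+p)/(1+p)$.

(iii) If $p=1$, then $\gamma$ is the least $\theta\ge1$ such that

$$\#\{i:d_i>\theta\}\le r\qquad\text{and}\qquad\sum_{i:\,d_i>\theta}(d_i+1-\theta)\le\theta .$$

(iv) Suppose $a=Tp$ for an integer $T$, every $r_j\ge T$, and $\theta:=\frac1{a+p}\sum_i(d_i+1)$ is less than $d_a$. Suppose the list $(d_i)$ splits into $T$ groups that are the spectra of real symmetric $p\times p$ matrices whose sum is a multiple of $I$. Then $\gamma=\theta$.

Since $a+p\le m$, parts (i)–(iii) determine $\gamma$ whenever $m\le3$.

By Proposition 2.3 it suffices to work with the model. We begin with lower bounds. For each large $b$, fix a stabilizing $K$ with $e(K)\le1/b$ such that

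$$k:=\max\{\|K\|,b\}\lesssim b^\gamma .$$

Write the closed loop as $M(\partial)(y,z)=0$, where $M(s)$ is a square polynomial matrix with one row and one column for each chain. If $n_i$ denotes the length of chain $i$, then

$$M(s)=(I-\Gamma(s))\operatorname{diag}(s^{n_i}).$$

Column $i$ of $\Gamma$ is a combination of $s^{-1},\dots,s^{-n_i}$ whose coefficients are entries of $K$. Split the columns of $M$ as $M=[M_y,\ M_z]$.

For a scalar or vector polynomial $f=\sum f_ts^t$ with complex coefficients, put $\|f\|_b:=\max_t\|f_t\|b^t$. All polynomials below have bounded degree. Rescaling $s$ and using compactness, we get

$$\|f\|_b\asymp\sup_{0<s\le b/2}\|f(s)\|,\qquad \|hf\|_b\asymp\|h\|_b\|f\|_b\quad\text{for scalar }h .$$

All the lower bounds come from the following observation.

**Lemma 3.3** For every real $s\in(0,b/2]$ there is a matrix $\Theta(s)$ with

$$\|M_y(s)-M_z(s)\Theta(s)\|\le2k.\tag{4}$$

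Consequently, every polynomial row $c$ of bounded degree with $cM_z=0$ satisfies

$$\|cM_y\|_b\lesssim k\|c\|_b.\tag{5}$$

**Proof.** Start the model with $y(0)=y_0$ and all other states zero. Write $\hat y=Y(s)y_0$ and $\hat z=Z(s)y_0$. Transforming the closed-loop equation gives $M_yY+M_zZ=(M_y(s)-M_y(0))/s$, that is,

$$M_y(s)\,(I-sY(s))-M_z(s)\,sZ(s)=M_y(0).$$

By (1), $\|sY(s)\|\le\sqrt{s/(2b)}\le\frac12$. Also $M_y(0)$ is a submatrix of $-K$. Multiplying on the right by $(I-sY)^{-1}$ proves (4), and (5) follows. $\square$

We first establish **(B)$\Rightarrow$(A)**.

**Theorem 3.4** If **(B)** holds, then $k\gtrsim b^d$.

**Proof.** Call a free chain *long* if $r_j\ge d$, and *short* otherwise. Let $p'$ be the number of long chains, and put $s_l=lb/(2d)$ for $1\le l\le d$.

We seek a constant row $c$, supported on the $\mu$ output chains of order $d$ and on the long free chains, such that:

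- entry $j$ of $cM(s)$ vanishes identically for each short chain $j$;
- entry $j$ of $cM(s)$ vanishes at $s_1,\dots,s_d$ for each long chain $j$.

For a short chain, $c_j=0$, so this entry has degree less than $r_j$. We have thus imposed $\sum_{\text{short}}r_j+dp'$ linear conditions on $\mu+p'$ unknowns. By **(B)** there is a solution with $\|c\|=1$, and it satisfies $cM_z(s_l)=0$ for every $l$.

By Lagrange interpolation, a polynomial of degree at most $d$ that is $O(k)$ at $0,s_1,\dots,s_d$ has an $s^d$ coefficient that is $O(k/b^d)$. We apply this twice.

Let $i$ be an output chain of order $d$. Entry $i$ of $cM$ has $s^d$ coefficient $c_i$. It is $O(k)$ at $0$, and by (4) it is $O(k)$ at each $s_l$. Hence $|c_i|\lesssim k/b^d$.

Let $j$ be a long chain, and multiply entry $j$ of $cM$ by $s^{d-r_j}$. The result vanishes at each $s_l$. Its constant term is $O(k)$, and its terms of negative degree are $O(k)$ at each $s_l$. So its polynomial part, whose $s^d$ coefficient is $c_j$, is $O(k)$ at all $d+1$ points. Hence $|c_j|\lesssim k/b^d$.

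Since $\|c\|=1$, we conclude that $k\gtrsim b^d$. $\square$

The next bound counts the states that are available as amplifiers.

**Theorem 3.5** $\gamma\ge1+q_{r+1}$.

**Proof.** Let $\nu_i$ be the number of quotients of chain $i$ among $q_1,\dots,q_{r+1}$, breaking ties within a chain in favor of smaller $l$. Then $\sum\nu_i=r+1$, and $(d_i-1)/\nu_i\ge q_{r+1}$ whenever $\nu_i\ge1$.

Let $M_{yz}$ and $M_{zz}$ be the upper and lower blocks of $M_z$. Consider polynomial rows $c^y$ with $\deg c^y_i<\nu_i$. Write $c^yM_{yz}M_{zz}^{-1}=-c^z+\rho$, with $c^z$ polynomial and $\rho$ strictly proper. Then $\rho M_{zz}$ is a polynomial row whose $j$-th entry has degree less than $r_j$. Such rows form a space of dimension $r$, so $\rho=0$ for some $c^y\ne0$. The row $c=(c^y,c^z)$ then satisfies $cM_z=0$, and its degree is at most $r$.

Put $\omega=4nk$, and let $c_{i,t}$ be the coefficient of $s^t$ in entry $i$ of $c$. Normalize $c$ so that $\max|c_{i,t}|\omega^t=1$, and fix a pair $(i,t)$ attaining the maximum. The coefficient of $s^t$ in any entry of $c\Gamma$ has modulus at most

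$$nk\sum_{l\ge1}\omega^{-t-l}\le\tfrac12\omega^{-t}.$$

So the coefficient of $s^{t+n_i}$ in entry $i$ of $cM$ has modulus at least $\frac12\omega^{-t}$. Since $cM_z=0$, chain $i$ must be an output chain, and therefore $t<\nu_i$.

As $\omega\ge b$, we have $\|c\|_b\lesssim1$. Now (5) gives $\omega^{-t}b^{t+d_i}\lesssim k$. Thus

$$b^{d_i-1}\lesssim(k/b)^{t+1}\le(k/b)^{\nu_i},$$

and so $k/b\gtrsim b^{q_{r+1}}$. $\square$

The last bound limits the total amplification that $p$ controls can supply.

**Theorem 3.6** Suppose the set $S=\{i:d_i>\gamma\}$ has $T\ge1$ elements. Then

$$\sum_{i\in S}(d_i-\gamma)+\max\{T,p\}\le p\gamma .$$

**Proof.** By Theorem 3.4, $S$ is empty if $p=0$. So $p\ge1$.

Let $M'$ be the principal submatrix of $M$ on $S$ and the free chains, and let $M'_z$ consist of its free columns. Choose a $p\times p$ submatrix $N$ of $M'_z$ whose determinant $\Delta$ has the largest norm $\|\cdot\|_b$. Note that $\Delta\neq0$, because $\det M_{zz}$ is monic.

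The polynomial $\det M'$ is monic of degree $r+\sum_Sd_i$. By (4), at each $s\in(0,b/2]$ column operations make the $T$ output columns of $M'$ of size $O(k)$. Laplace expansion then gives

$$b^{\,r+\sum_Sd_i}\le\|\det M'\|_b\lesssim k^T\|\Delta\|_b.\tag{6}$$

Column $j$ of $N$ has norm $O(kb^{r_j-1})$, so $\|\Delta\|_b\lesssim k^pb^{r-p}$. It suffices to prove that also

$$\|\Delta\|_b\lesssim k^pb^{r-T},\tag{7}$$

since (6) then yields $\sum_Sd_i+\max\{T,p\}\le(T+p)\gamma$.

Factor $\Delta=\Delta_1\Delta_2$, where $\Delta_1$ is monic and carries the roots in the disc $|s|\le b$. Let $\ell=\deg\Delta_1$. Then $\|\Delta_1\|_b\asymp b^\ell$ and $\|\Delta_2\|_b\asymp|\Delta_2(0)|$. The coefficients of $\Delta$ are $O(k^p)$, and the first $\ell+1$ Taylor coefficients of $\Delta_2(0)/\Delta_2$ are $O(1)$. Comparing coefficients of $s^\ell$ in $\Delta_1=\Delta/\Delta_2$ gives $|\Delta_2(0)|\lesssim k^p$. Hence $\|\Delta\|_b\lesssim k^pb^\ell$, and (7) follows once we show that $\ell\le r-T$ for large $b$.

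Suppose instead that $\ell+T>r$. Let $\mathcal V$ be the complex space of strictly proper rational rows $\rho$ that have all their poles in the disc and for which $\rho N$ is polynomial. Then $\dim\mathcal V=\ell$. Indeed, working modulo polynomial rows we may replace $N$ by its Smith form, and each diagonal entry contributes the number of its roots in the disc.

Let $M_{Sz}$ consist of the rows of $M_z$ indexed by $S$. For $\rho\in\mathcal V$ and a constant row $c_0\in\mathbb C^T$, the $j$-th entries of $\rho N$ and of $c_0M_{Sz}$ have degree less than $r_j$. Counting dimensions gives a nonzero pair $(c_0,\rho)$ with

$$c_0M_{Sz}=\rho N .$$

Since $N$ is nonsingular, $c_0\ne0$, and we may take $\|c_0\|=1$.

By Cramer's rule, the entries of $\Delta\rho$ are combinations of $p\times p$ minors of $M'_z$ with bounded coefficients. So $\|\Delta\rho\|_b\lesssim\|\Delta\|_b$. The row $\Delta_1\rho=\Delta\rho/\Delta_2$ has no poles inside or outside the disc. It is therefore a polynomial of degree less than $\ell$, and

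$$\|\Delta_1\rho\|_b\lesssim\|\Delta\|_b/\|\Delta_2\|_b\lesssim b^\ell .$$

Let $c$ be the sum of $\Delta_1c_0$, placed in the positions $S$, and $-\Delta_1\rho$, placed in the positions of the rows of $N$. Then $cM_z=0$ and $\|c\|_b\lesssim b^\ell$. For $i\in S$, the coefficient of $s^{\ell+d_i}$ in entry $i$ of $cM$ is $c_{0,i}$. Thus (5) gives

$$|c_{0,i}|\lesssim kb^{-d_i}\lesssim b^{\gamma-d_i}\qquad(i\in S).$$

This contradicts $\|c_0\|=1$ for large $b$. $\square$

We turn to constructions. Say that a set of output chains can be *regulated with exponent $\theta$* if, for large $b$, a feedback with coefficients $O(b^\theta)$ makes their cost $O(1/b)$ on the unit ball and makes all the states that it uses decay exponentially.

Suppose all output chains are regulated with exponent at most $\theta$, in blocks that use disjoint sets of free chains. Set the unused controls to zero. The unused integrators contribute only zero eigenvalues and do not affect $y$. So Lemma 2.2 applies, and $\gamma\le\theta$.

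We also use the following consequence of rescaling time. For a scalar function $y$,

$$(\partial+b)^hy=0\ \text{ and }\ |y^{(l)}(0)|\lesssim b^l\ \ (l<h)\quad\Longrightarrow\quad\|y\|_2^2\lesssim1/b.\tag{8}$$

The first construction puts several free chains in series.

**Lemma 3.7** Using $\nu\ge0$ free chains, an output chain of order $h$ can be regulated with exponent $\theta=1+(h-1)/(\nu+1)$.

**Proof.** For $\nu=0$, place all the poles at $-b$. For $\nu\ge1$, let $\zeta_j$ be the last state of the $j$-th free chain, so that $\dot\zeta_j=v_j$. Put $\kappa=b^\theta$, which gives $\kappa^{\nu+1}=b^{h+\nu}$. Set $u=\kappa\zeta_1$ and $v_j=\kappa\zeta_{j+1}$ for $j<\nu$. Then

$$y^{(h+j-1)}=\kappa^j\zeta_j\quad(1\le j\le\nu),\qquad y^{(h+\nu)}=\kappa^\nu v_\nu .$$

Choose $v_\nu$ so that $(\partial+b)^{h+\nu}y=0$. In this feedback the coefficient of $y^{(l)}$, $l<h$, is $O(b^{h+\nu}/\kappa^\nu)=O(\kappa)$. The coefficient of $\zeta_j$ is $O(b^{\nu-j+1}\kappa^{j-\nu})=O(b)$. Finally, $\kappa^j\le b^{h+j-1}$ for $j\le\nu$, so (8) applies. $\square$

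The second construction shares free chains among several output chains.

**Lemma 3.8** Let $\theta\ge1$. Take $T$ groups of $h$ output chains, all of order greater than $\theta$, and $h$ free chains of length at least $T$. Let $\Lambda_j$ be the diagonal matrix with entries $b^{d_i+1-\theta}$, for $i$ in group $j$. Suppose that for each large $b$ there are orthogonal matrices $O_j$ with

$$\|\Lambda_1O_1\cdots\Lambda_TO_T\|\le b^\theta.\tag{9}$$

Then these output chains can be regulated with exponent $\theta$. For $h=1$, condition (9) reads $\sum(d_i+1-\theta)\le\theta$.

**Proof.** In this proof $y_j,u_j\in\mathbb R^h$ denote the outputs and controls of group $j$. Let $\zeta_1,\dots,\zeta_T\in\mathbb R^h$ be the last $T$ states of the free chains, and let $\zeta_{T+1}$ be their control. Thus $\dot\zeta_i=\zeta_{i+1}$.

Put $G_{T+1}=I$ and $G_j=\Lambda_jO_jG_{j+1}$. All singular values of $\Lambda_jO_j$ are at least $b$. So (9) implies $T\le\theta$ and

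$$\|G_iG_j^{-1}\|\le b^{\theta-(T+1-j)}\qquad(i\le j\le T+1).\tag{10}$$

Let $\pi_j(s)$ be the diagonal matrix having the entry $(s+b)^{o+1}$ for each chain of order $o$ in group $j$. Split $\pi_j=\pi_j^++\pi_j^-$, where $\pi_j^+$ keeps the terms of degree at least $o-T+j$ in each such entry. The coefficients of $\pi_j^+$ are $O(b^{T+1-j})$. For $1\le i\le T+1$ and $1\le j\le T$, define

$$\Xi_{ij}(s)=\begin{cases}s^{i-j-1}G_j^{-1}\pi_j^+(s),& i\le j,\\[2pt] -s^{i-j-1}G_j^{-1}\pi_j^-(s),& i>j.\end{cases}$$

These are polynomial matrices, because $T<o$. The column belonging to a chain of order $o$ has degree less than $o$ when $i\ne j$. When $i=j$ it has degree $o$, and the leading coefficients of these columns form $G_j^{-1}$. Furthermore,

$$s\,\Xi_{ij}-\Xi_{i+1,j}=\begin{cases}G_j^{-1}\pi_j,&i=j,\\0,&i\ne j.\end{cases}\tag{11}$$

Define the feedback by the equations

$$G_i\zeta_i=\sum_{j=1}^TG_i\,\Xi_{ij}(\partial)\,y_j,\qquad1\le i\le T+1.\tag{12}$$

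For $i\le T$ the right side is $u_i$ plus a linear combination of states, so (12) determines $u_i$. The last equation determines the control $\zeta_{T+1}$ as a linear combination of states.

All coefficients in (12) are $O(b^\theta)$. For $G_i$, and for $G_i\Xi_{ij}$ with $i\le j$, this follows from (10). For $i>j$, the matrix $G_iG_j^{-1}$ is a contraction times $\Lambda_j^{-1}$, and the coefficients of $\Lambda_j^{-1}\pi_j^-$ are $O(b^\theta)$.

Combining $\dot\zeta_i=\zeta_{i+1}$ with (11) and (12) gives $\pi_i(\partial)y_i=0$ for every $i\le T$. For a chain of order $o$, the initial derivatives of order less than $o$ are $O(1)$. The derivative of order $o$ is a control, so it is $O(b^\theta)$, and $\theta<o$. Hence (8) applies. The $\zeta_i$ decay by (12). $\square$

**Proof of Theorem 3.1.** Theorem 3.4 and the bound $\gamma\le d$ give **(B)$\Rightarrow$(A)**, and **(A)$\Rightarrow$(C)** is trivial.

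Suppose **(B)** fails. Then $d\ge2$. Put $\theta=d-1/d$. Distribute the $\mu$ chains of order $d$ among the free chains, giving $T_j\le\min\{r_j,d-1\}$ of them to chain $j$. Since

$$T_j(d+1-\theta)\le(d-1)(1+1/d)=\theta,$$

Lemma 3.8 with $h=1$ regulates them with exponent $\theta$. The other output chains have order at most $d-1<\theta$ and need no free chain. Hence **(C)** fails. $\square$

**Proof of Theorem 3.2.** The general lower bound is Theorem 3.5. For the upper bound, give output chain $i$ one free chain for each of its quotients among $q_1,\dots,q_p$. If it receives $\nu_i$ of them, then $(d_i-1)/(\nu_i+1)\le q_{p+1}$, and Lemma 3.7 applies.

(i) Here $r=p$, so the two bounds coincide.

(ii) The upper bound is $1+q_{p+1}=(d+p)/(1+p)$. If $\gamma$ were smaller, then $\gamma<d$, and Theorem 3.6 would give $d-\gamma+p\le p\gamma$, a contradiction.

(iii) Every $\theta$ with the two stated properties is an upper bound for $\gamma$. To see this, apply Lemma 3.8 to the chains of order greater than $\theta$, and regulate the others separately. Conversely, $\gamma$ has the first property by Theorem 3.5 and the second by Theorem 3.6.

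(iv) If $\gamma<\theta$, Theorem 3.6 applies with $S=\{1,\dots,a\}$ and gives $\gamma\ge\theta$, a contradiction.

For the upper bound we use the real form of Klyachko's theorem, proved in [1]. It states that real symmetric matrices with prescribed spectra $\lambda^{(j)}$ and sum zero exist if and only if real matrices with singular values $\exp\lambda^{(j)}$ and product $I$ exist.

Add $(1-\theta-\theta/T)I$ to each of the given symmetric matrices. Their sum is still a multiple of $I$, and its trace is zero, so it vanishes. Multiply them by $\log b$ and apply the theorem. Singular value decomposition then gives orthogonal matrices $O_j$ for which (9) holds with equality. Lemma 3.8 with $h=p$ completes the proof. $\square$

## 4 Regularization and Gain Optimality

We now compare $g$ with the gain used by the scheme of [13]. The rates in the next theorem are of the kind familiar from cheap control [5, 6, 11]. We include a proof because we allow free chains and imaginary zeros. Put $\delta_\epsilon:=e(K_\epsilon)$.

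**Theorem 4.1** Suppose $F(P^*)\ne0$. Then $\epsilon K_\epsilon^TK_\epsilon\to F(P^*)$, and $\|K_\epsilon\|\gtrsim\delta_\epsilon^{-d}$. If there is no finite zero on the imaginary axis, then $\|K_\epsilon\|\asymp\delta_\epsilon^{-d}$. Consequently:

(i) If there is no such zero, then $\|K_\epsilon\|\asymp g(\delta_\epsilon)$ if and only if **(B)** holds.

(ii) If **(B)** fails, then $\|K_\epsilon\|/g(\delta_\epsilon)\gtrsim\delta_\epsilon^{-1/d}$, whatever the finite zeros.

(iii) If $Q\succ0$, then $\|K_\epsilon\|\asymp g(\delta_\epsilon)\asymp1/\delta_\epsilon$.

**Proof.** The regularized Riccati equation reads

$$Q+\epsilon I+A^TP_\epsilon+P_\epsilon A=K_\epsilon^T(R+\epsilon I)K_\epsilon .$$

Since $RR^+K_\epsilon\to-R^+B^TP^*$, we have $K_\epsilon^TRK_\epsilon\to P^*BR^+B^TP^*$. Therefore $\epsilon K_\epsilon^TK_\epsilon\to F(P^*)$, and $\|K_\epsilon\|\asymp\epsilon^{-1/2}$.

For a stabilizing $K$, let $\bar e(K)$ and $E(K)$ be the sums of $\|w\|_2^2$ and of $\|(x,u)\|_2^2$, respectively, over an orthonormal basis of initial states. Then $\bar e(K)\asymp e(K)$, and

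$$f(\epsilon):=\operatorname{tr}(P_\epsilon-P^*)=\min_K\,[\bar e(K)+\epsilon E(K)],$$

with the minimum attained at $K_\epsilon$.

We first bound $E$ from below. Work in the coordinates (2), let $e(K)\le\delta$ with $\delta$ small, and take $s=1/(8\delta)$. With the notation of Proposition 2.3, choose $x_0$ so that $(I+HW(s))x_0$ is the state having $y_1=1$ and all other entries zero. Then $\|x_0\|\le2$, and transforming (2) gives

$$s\hat y_1(s)=1+s^{1-d}\hat u_1(s).$$

By (1), $|s\hat y_1(s)|\le\frac12$. Thus $|\hat u_1(s)|\ge\frac12s^{d-1}$, and (1) again gives

$$E(K)\gtrsim\delta^{1-2d}.\tag{13}$$

It follows that $f(\epsilon)\gtrsim\delta_\epsilon+\epsilon\delta_\epsilon^{1-2d}\gtrsim\epsilon^{1/(2d)}$. The function $f$ is semialgebraic and tends to zero. So its Puiseux expansion begins with $c\epsilon^\beta$, where $c>0$ and $0<\beta\le1/(2d)$. As $f$ is a minimum of affine functions, $f'(\epsilon)=E(K_\epsilon)$ for small $\epsilon$. Hence

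$$\delta_\epsilon\asymp f(\epsilon)-\epsilon f'(\epsilon)\asymp\epsilon^\beta,\qquad \|K_\epsilon\|\asymp\delta_\epsilon^{-1/(2\beta)}\gtrsim\delta_\epsilon^{-d}.$$

Now suppose there is no imaginary zero, so that $A_f$ is stable. Place the poles of each output chain of the model at $-b$, and those of each free chain at $-1$. On the output chains, the free response of $y$ is $O(e^{-bt/2})$, and that of the states and controls is $O(b^de^{-bt/2})$.

Apply this feedback to (2). As in Proposition 2.3, the closed loop is stable for large $b$, and $\|w\|_2^2\lesssim1/b$. Treating $Hw$ as an input of size $O(b^{-1/2})$ in $L^2$, we get $E\lesssim b^{2d-1}$. The choice $b=\epsilon^{-1/(2d)}$ gives $f(\epsilon)\lesssim\epsilon^{1/(2d)}$, so $\beta=1/(2d)$. Parts (i) and (ii) now follow from Theorem 3.1.

Finally, let $Q\succ0$. Suppose $d\ge2$. In the argument for (13), $s\hat y_1(s)-1$ is then the transform of the second state of the first chain. This forces $\|x\|_2^2\gtrsim1/\delta$, although $J$ stays bounded, which is impossible. So $d=1$, and **(B)** holds.

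An imaginary zero $\lambda$ would give a complex pair $(x,u)$ with $x\ne0$, $\lambda x=Ax+Bu$ and $Cx+Du=0$. Evaluating the form $\mathcal L(P^*)$ at $(u,x)$ gives $x^*Qx+u^*Ru=0$, which is also impossible. Thus (i) applies, and (iii) follows. $\square$

Free chains can also be supplied by the designer. A *compensator of order $\nu$* is a feedback

$$u=K_{11}x+K_{12}\xi,\qquad\dot\xi=K_{21}x+K_{22}\xi,\qquad\xi(t)\in\mathbb R^\nu .$$

We require it to stabilize $(x,\xi)$. We measure its gain by the norm of the whole matrix $[K_{ij}]$, and its excess cost over the unit ball of initial states $(x_0,\xi_0)$.

**Corollary 4.2** Suppose $F(P^*)\ne0$ and $p=0$. The least gain of a compensator of order $\nu$ with excess cost at most $\delta$ has order $\delta^{-(1+q_{\nu+1})}$. In particular, a gain $O(\delta^{-2})$ is possible if and only if $\nu\ge\sum_i\max\{d_i-2,0\}$.

**Proof.** Such a compensator is a static feedback for (LQ) augmented by $\dot\xi=v$, with no cost on $\xi$ or $v$. The augmentation adds $\nu$ free chains of length one, so Theorem 3.2-(i) applies. For the last statement, count the quotients that exceed $1$. $\square$

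An optimal design thus allocates the $\nu$ states as the D'Hondt rule allocates seats among parties with $d_i-1$ votes. For a single output chain, the exponent $2$ requires exactly $\max\{d-2,0\}$ added states. This is the number added by the observer of [2], and the corollary shows that it is minimal in the present feedback problem.

## 5 Examples

Each example is a model (3), viewed as an instance of (LQ) with $R=0$ and $Q=C_c^TC_c$. In each, $P^*=0$ and there are no finite zeros.

**Example 5.1** In Examples 1.1 and 1.2 we have $a=1$ and $d=2$, with $p=0$ and $p=1$ respectively. Theorem 3.2-(ii) gives $\gamma=2$ and $\gamma=3/2$, as claimed in §1.

**Example 5.2** Take $\mu$ output chains of order $d\ge2$ and one free chain of length $r$. By Theorems 3.1 and 3.2-(iii),

$$\gamma=\begin{cases}\mu(d+1)/(\mu+1),&\mu\le\min\{r,d-1\},\\ d,&\text{otherwise.}\end{cases}$$

For $\mu=r=d-1$ this gives $\gamma=d-1/d$, so the threshold in **(C)** cannot be raised or made non-strict in a way that weakens the gap: the bound $\gamma\le d-1/d$ is attained. With $\mu=d$ output chains, a single free chain does not lower the exponent, however long it is.

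**Example 5.3** Take output chains of orders $7,4,2$ and no free chain. The quotients begin $6,3,3,2,\frac32,\frac32,\frac65,1$. Compensators of orders $0,1,\dots,7$ therefore have the least exponents

$$7,\quad4,\quad4,\quad3,\quad\tfrac52,\quad\tfrac52,\quad\tfrac{11}5,\quad2 .$$

**Example 5.4** Take output chains of orders $9,9,9,7,7,7$ and two free chains of length $3$. The reflections of $\mathbb R^2$ in three lines at mutual angles of $60^\circ$ sum to zero. Adding $8I$ to each gives three symmetric matrices with spectrum $\{9,7\}$ and sum $24I$. Theorem 3.2-(iv) yields $\gamma=27/4$.

This value cannot be reached by splitting the system into two independent parts with one free chain each. By Theorem 3.2-(iii), an exponent $\theta<7$ would require three output chains in each part. One part would contain two chains of order $9$, which forces $4\theta\ge10+10+8$, a contradiction.

## 6 Concluding remarks

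When the SDP solution fails the generalized Riccati equation, near-optimal feedback needs a gain that grows as a rational power of the accuracy. Condition **(B)** decides whether that power equals the largest order of a zero at infinity. In the absence of imaginary zeros, it also decides whether the regularization of [13] uses the least order of gain. The saving concerns the coefficients of the controller only, since the energy bound (13) holds for every stabilizing feedback with small excess cost.

We have not found a formula for $\gamma$ when there are several output chains and several free chains of arbitrary lengths. Example 5.4 shows that assigning each output chain to one free chain is not always optimal. Theorem 3.2-(iv) suggests that a general answer will involve Horn's inequalities for sums of symmetric matrices [4].
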